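# Pareto H-Eigenvalue Inclusion Intervals with a Logarithmic Accuracy Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract:** Deleting the positive off-diagonal entries of a symmetric tensor gives a lower bound $\mu$ for its least Pareto H-eigenvalue $\lambda$. For tensors of fixed order and dimension $n$, we construct a bound $\ell$, computable to any accuracy in polynomial time, such that $\ell\le\lambda\le\mu+O(\log n)(\ell-\mu)$. This gives an inclusion interval with a guarantee at both ends, and an $O(\log n)$-approximation of $\lambda$ whenever $\mu\ge0$. The same estimate holds for the margin of semi-positivity when only the negative part of the tensor is symmetric. The factor $\log n$ is sharp for our bound. Under the Exponential Time Hypothesis, there is $c>0$ such that no polynomial-time bound achieves the factor $(\log n)^c$.

**Key words:** *tensor eigenvalue complementarity problems, Pareto H-eigenvalue inclusion intervals, strict copositivity, strict semi-positivity, hardness of approximation*

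**Mathematics Subject Classification:** *15A18, 15A69, 90C22, 90C33, 68Q17*

## 1 Introduction

Let $\mathcal A=(a_{i_1\cdots i_m})\in\mathbb R^{[m,n]}$ be a real tensor of order $m\ge2$ and dimension $n\ge2$. Write

$$(\mathcal Ax^{m-1})_i=\sum_{i_2,\dots,i_m}a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},\qquad \mathcal Ax^m=x^\top\mathcal Ax^{m-1},\qquad x^{[p]}=(x_1^p,\dots,x_n^p)^\top .$$

A real number $\lambda$ is a Pareto H-eigenvalue of $\mathcal A$ if some $x\neq0$ satisfies

$$0\le x\perp(\mathcal Ax^{m-1}-\lambda x^{[m-1]})\ge0. \tag{1.1}$$

This problem goes back to Ling *et al.* [10] and to Song and Qi [17]. If $\mathcal A$ is symmetric, its least Pareto H-eigenvalue is

$$\lambda(\mathcal A):=\min\Big\{\mathcal Ax^m:\ x\ge0,\ \sum_ix_i^m=1\Big\}, \tag{1.2}$$

whose sign decides copositivity. We use the notation (1.2) for all tensors. Some papers, including [19], reverse the last inequality in (1.1). In that convention $-\lambda(-\mathcal A)$ is the largest Pareto H-eigenvalue of a symmetric $\mathcal A$. Our intervals apply to both conventions.

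Computing (1.2) is NP-hard, so there is much interest in inexpensive enclosures. Xu and Huang [20] gave S-type inclusion sets. Wang, Wang and Hou [19] gave a parameter-free set and new S-type sets $M^S(\mathcal A)$. From these they derived tests for strict copositivity and strict semi-positivity of tensors with symmetric negative part. Recent localization results treat matrices [15] and Pareto Z-eigenvalues [16]. To our knowledge, these sets come with no guarantee on the distance between their ends and the true extreme eigenvalues. The semidefinite hierarchy of Fan *et al.* [3] computes the eigenvalues themselves, but without a polynomial bound on the cost.

The tests in [19] work by showing that a comparison tensor $\mathcal B$ is strictly copositive, where $\mathcal B$ is obtained by deleting the positive off-diagonal entries of $\mathcal A$. No refinement of this approach can certify more than

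$$\lambda(\mathcal A)\ge\mu(\mathcal A):=\lambda(\mathcal B).$$

The number $\mu(\mathcal A)$ is a shifted Perron value, which can be approximated in polynomial time [4]. All of the difficulty therefore lies in the difference $\lambda(\mathcal A)-\mu(\mathcal A)$, the contribution of the deleted entries. How much of it can be recovered efficiently?

We show that a logarithmic fraction can always be recovered. Put

$$K=K(m,n)=700\,m\,(k+m\sqrt k),\qquad k=\lceil2\log_2n\rceil .$$

We define $\ell(\mathcal A)$ by a convex program in a single $n\times n$ matrix, solvable to any accuracy in polynomial time for fixed $m$, and prove the following.

1. For every tensor, $\mu\le\ell\le\lambda\le\mu+K(\ell-\mu)$ (Theorem 3.4). In particular, $\ell\le\lambda\le K\ell$ whenever $\mu\ge0$, however large the positive entries are.
2. If the negative part is symmetric, the same bounds hold for the margin of semi-positivity (Theorem 4.2).
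3. For our bound $\ell$, the order $m\log n$ of $K$ in the range $\log n\ge m^2$ cannot be improved (Theorem 5.1).
4. Under the Exponential Time Hypothesis, no polynomial-time bound achieves the factor $(\log n)^c$, for some absolute $c>0$. This holds for every fixed $m\ge2$ (Theorem 5.3).

Two of our techniques have close predecessors. Barak *et al.* [2] and Steurer [18], in work on unique games, replaced the vectors of a semidefinite solution by nonnegative functions at logarithmic cost. For $m=2$, Lemma 3.3 is a variant of their construction. For tensors we also need to control $m$-fold products and to relax the positive monomials, which we do through Kober's inequality [9]. The reduction in Section 5 adapts the Vertex Cover reduction of [14], and we say there which parts are borrowed.

Section 2 collects definitions and inequalities. Section 3 constructs the interval and proves its accuracy. Section 4 treats copositivity and semi-positivity, and Section 5 proves the two lower bounds.

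## 2 Preliminary

Let $[a]_\pm=\max\{0,\pm a\}$, applied entrywise to tensors. Let $r_i(\mathcal A)_\pm$ be the sum of $[a_{ii_2\cdots i_m}]_\pm$ over the off-diagonal entries of row $i$. For a multi-index $e=(i_1,\dots,i_m)$, write $x^e=x_{i_1}\cdots x_{i_m}$. Sums over $e$ always run over off-diagonal multi-indices. We split

$$\mathcal A=\mathcal B+\mathcal P,$$

where $\mathcal P$ consists of the positive off-diagonal entries. Euclidean length is denoted by $|\cdot|$.

**Definition 2.1.** The tensor $\mathcal A$ is (strictly) copositive if $\mathcal Ax^m\ge0$ ($>0$) for all nonzero $x\ge0$. It is (strictly) semi-positive if every nonzero $x\ge0$ has an index $i$ with $x_i>0$ and $(\mathcal Ax^{m-1})_i\ge0$ ($>0$). Its margin of semi-positivity is

$$s(\mathcal A)=\inf_{x\ge0,\ x\ne0}\ \max_{i:\,x_i>0}\frac{(\mathcal Ax^{m-1})_i}{x_i^{m-1}}.$$

Thus $\mathcal A$ is semi-positive exactly when $s(\mathcal A)\ge0$. The next facts are standard; see [13, 17].

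**Lemma 2.2.** *Every Pareto H-eigenvalue, in either convention, lies in $[\lambda(\mathcal A),-\lambda(-\mathcal A)]$, and $\lambda(\mathcal A)\le s(\mathcal A)$. If $[\mathcal A]_-$ is symmetric, every minimizer $x$ in the definition of $\mu(\mathcal A)$ satisfies $\mathcal Bx^{m-1}=\mu(\mathcal A)x^{[m-1]}$.*

*Proof.* The quotient $\mathcal Ax^m/\sum_ix_i^m$ is a weighted mean of the ratios in Definition 2.1, and it equals $\lambda$ at an eigenpair. This gives the first two claims. For the last, $x$ minimizes $\mathcal Bx^m-\mu\sum_ix_i^m$ on the orthant. Hence $\mathcal Bx^{m-1}\ge\mu x^{[m-1]}$, with equality on the support of $x$. Off the support, $(\mathcal Bx^{m-1})_i\le0$. □

**Lemma 2.3** (Kober [9]). *For $u_1,\dots,u_m\ge0$,*

$$\Big(\sum_pu_p\Big)^2-(m-1)\sum_pu_p^2\le m\prod_pu_p^{2/m}.$$

We also need an estimate for translates of a compactly supported density.

**Lemma 2.4.** *Let $f(t)=\frac{35}{32}[1-t^2]_+^3$, a probability density on $\mathbb R$. Let $s_1,\dots,s_m$ have mean $\bar s$, and put $v=\frac1m\sum_p(s_p-\bar s)^2$ and $M=\max_p|s_p-\bar s|$. Then*

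$$1-\int\prod_pf(t-s_p)^{1/m}\,dt\le21v+70M^4 .$$

*Proof.* We may assume $\bar s=0$ and $M<1/2$. On $(-1,1)$ we have $(\log f)''=-3w$, where $w(t)=(1-t)^{-2}+(1+t)^{-2}$. If $|t|\le1-2M$, then $w\le4w(t)$ on $[t-M,t+M]$. Expand each $\log f(t-s_p)$ by Taylor's formula and average over $p$. The linear terms cancel, so

$$\prod_pf(t-s_p)^{1/m}\ge f(t)\exp(-6vw(t))\ge f(t)(1-6vw(t)).$$

Integrate over $|t|\le1-2M$. We have $\int_{-1}^1fw=7/2$. Since $f(t)\le\frac{35}4(1-|t|)^3$ on $[-1,1]$, the mass of $f$ on $|t|>1-2M$ is at most $70M^4$. □

## 3 Pareto H-Eigenvalue Inclusion Intervals

Let $\mathbb D$ be the set of positive semidefinite, entrywise nonnegative $n\times n$ matrices of trace one. A matrix $X\in\mathbb D$ stands in for $zz^\top$ with $z=x^{[m/2]}$. For $e=(i_1,\dots,i_m)$, let $X_e$ be the $m\times m$ matrix $(X_{i_pi_q})$, and define

$$U_e(X)=\Big(\prod_{p\ne q}X_{i_pi_q}\Big)^{\frac1{m(m-1)}},\qquad L_e(X)=\sup_{t>0,\ t_1\cdots t_m=1}\frac1m\Big[t^\top X_et-(m-1)\sum_pt_p^2X_{i_pi_p}\Big]_+ .$$

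Our bound is

$$\ell(\mathcal A)=\min_{X\in\mathbb D}F(X),\qquad F(X)=\sum_ia_{i\cdots i}X_{ii}-\sum_e[a_e]_-U_e(X)+\sum_e[a_e]_+L_e(X). \tag{3.1}$$

Each $U_e$ is continuous and concave, and each $L_e$ is a supremum of linear functions. Hence $F$ is convex and lower semicontinuous, and the minimum is attained. For $m=2$, (3.1) is the usual doubly nonnegative relaxation.

Given $X\in\mathbb D$, put $\bar x_i=X_{ii}^{1/m}$, so that $\sum_i\bar x_i^m=1$. Choose unit vectors $v_i$ with $X_{ij}=\sqrt{X_{ii}X_{jj}}\,\langle v_i,v_j\rangle$. With $\bar v_e=\frac1m\sum_pv_{i_p}$, set

$$V_e=1-|\bar v_e|^2=\frac1m\sum_p|v_{i_p}-\bar v_e|^2=\frac1{m^2}\sum_{p<q}|v_{i_p}-v_{i_q}|^2. \tag{3.2}$$

**Lemma 3.1.** *For every $X\in\mathbb D$ and every $e$,*

$$0\le U_e(X)\le\bar x^e(1-V_e),\qquad \bar x^e[1-mV_e]_+\le L_e(X)\le\bar x^e .$$

*Proof.* The last inequality follows from $X_{ij}\le\sqrt{X_{ii}X_{jj}}$ and Lemma 2.3 with $u_p=t_p\sqrt{X_{i_pi_p}}$. If $\bar x^e=0$, then $X_e$ has a zero row and the other claims are clear.

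Let $\bar x^e>0$. Then $U_e(X)/\bar x^e$ is the geometric mean of the numbers $\langle v_{i_p},v_{i_q}\rangle\in[0,1]$ over $p\ne q$. This is at most their arithmetic mean, which is at most $|\bar v_e|^2$. Finally, take $t_p=(\bar x^e/X_{i_pi_p})^{1/2}$ in $L_e$. This gives

$$L_e(X)\ge\tfrac1m\,\bar x^e\,[m^2(1-V_e)-m(m-1)]_+=\bar x^e[1-mV_e]_+ .\qquad\square$$

**Proposition 3.2.** *Fix $m$. For rational $\mathcal A$ and $\varepsilon>0$, the number $\ell(\mathcal A)$ can be computed within $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.*

*Proof.* Introduce variables $y_e\in[-1,2]$, with $y_e\le U_e(X)$ when $a_e<0$ and $y_e\ge L_e(X)$ when $a_e>0$. Then (3.1) minimizes the linear function $\sum_ia_{i\cdots i}X_{ii}+\sum_ea_ey_e$ over a compact convex set.

By Lemma 3.1, $U_e$ and $L_e$ take values in $[0,1]$. So, within the hyperplane $\operatorname{tr}X=1$, this set contains a ball of radius $1/(4n)$. Its center has $X=(I+\mathbf 1\mathbf 1^\top)/(2n)$, with $y_e=-1/2$ for $a_e<0$ and $y_e=3/2$ for $a_e>0$.

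Each constraint on $y_e$ is one of two first-order formulas in $(X_e,y_e)$ that depend only on $m$. By quantifier elimination, it is a fixed Boolean combination of polynomial inequalities. Membership is therefore decidable in polynomial time. For a convex body with known inner and outer balls, this implies polynomial-time approximate linear optimization [6, Section 4.3]. □

The next lemma replaces the vectors $v_i$ by probability densities. The densities overlap almost completely when the vectors are close, and have no common support when the vectors are spread out. For densities $p_1,\dots,p_n$ on a measure space, write

$$H_e=\int(p_{i_1}\cdots p_{i_m})^{1/m}\in[0,1].$$

**Lemma 3.3.** *Let $v_1,\dots,v_n$ be unit vectors, and define $V_e$ by (3.2).*

(i) *There are probability densities such that $1-H_e\le KV_e$ for all $e$, and $H_e=0$ whenever $V_e\ge1/(2m)$.*

(ii) *For every $\theta>0$, there are probability densities such that $H_e=\exp(-\theta V_e)$ for all $e$.*

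*Proof.* For (ii), take Gaussian densities with identity covariance and means $\sqrt{2\theta}\,v_i$, and complete the square.

For (i), let $g=(g_1,\dots,g_k)$ be independent standard Gaussian vectors, and put $s_{li}=4\sqrt m\,\langle g_l,v_i\rangle$. Define densities on $\mathbb R^k$ by

$$p_i^g(\xi)=\prod_{l=1}^kf(\xi_l-s_{li}).$$

Call $g$ good if every pair with $|v_i-v_j|^2\ge1/m$ has $|s_{li}-s_{lj}|\ge2$ for some $l$. For such a pair, $s_{li}-s_{lj}$ has standard deviation at least $4$, so a given $l$ fails with probability less than $1/2$. Since $\binom n22^{-k}\le1/2$, the tuple $g$ is good with probability at least $1/2$. If $V_e\ge1/(2m)$, then $e$ contains such a pair by (3.2). Hence $H_e^g=0$ for good $g$.

For arbitrary $e$, the number $H_e^g$ is a product of $k$ integrals of the kind in Lemma 2.4. Let $v^{(l)}$ and $M_l$ be their parameters. Then

$$1-H_e^g\le21\sum_lv^{(l)}+\min\Big\{1,\ 70\sum_lM_l^4\Big\}.$$

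Here $\mathbb Ev^{(l)}=16mV_e$, and

$$\mathbb EM_l^4\le3(16m)^2\sum_p|v_{i_p}-\bar v_e|^4\le3(16m^2V_e)^2 .$$

Using $\mathbb E\min\{1,Y\}\le\sqrt{\mathbb EY}$ for $Y\ge0$, we obtain

$$\mathbb E(1-H_e^g)\le(336mk+240m^2\sqrt k)V_e .$$

Conditioning on $g$ being good at most doubles this expectation. Now take $p_i(g,\xi)=p_i^g(\xi)$, on the product of that conditional law with Lebesgue measure. □

**Theorem 3.4.** *Let $\mathcal A\in\mathbb R^{[m,n]}$, and write $\mu=\mu(\mathcal A)$ and $\ell=\ell(\mathcal A)$. Then*

$$\mu\le\ell\le\lambda(\mathcal A)\le\lambda(\mathcal B+m\mathcal P)\le\mu+K(\ell-\mu). \tag{3.3}$$

*Consequently, all Pareto H-eigenvalues of $\mathcal A$ lie in*

$$J(\mathcal A)=[\,\ell(\mathcal A),\,-\ell(-\mathcal A)\,].$$

*If $\mathcal A$ is symmetric, $\ell>\mu$ and $\rho=\max_ir_i(\mathcal A)_+$, then also*

$$\lambda(\mathcal A)-\mu\le(\ell-\mu)\Big(2m+1+2m\log\frac{\rho}{\ell-\mu}\Big). \tag{3.4}$$

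*Proof.* Let $x$ attain (1.2), and take $X=zz^\top$ with $z=x^{[m/2]}$. Then $U_e(X)=x^e$ and $L_e(X)\le x^e$, so $\ell\le\lambda(\mathcal A)$. The inclusion follows by applying this to $\pm\mathcal A$ and using Lemma 2.2. The third inequality in (3.3) holds because $\mathcal P\ge0$.

Now let $X$ attain (3.1). By Lemma 3.1,

$$\ell-\mu\ge T_0+T_-+T_+, \tag{3.5}$$

where

$$T_0=\mathcal B\bar x^m-\mu,\qquad T_-=\sum_e[a_e]_-\bar x^eV_e,\qquad T_+=\sum_e[a_e]_+\bar x^e[1-mV_e]_+ .$$

All three terms are nonnegative, so $\mu\le\ell$.

Given densities $p_i$, define $x_i(\xi)=\bar x_i\,p_i(\xi)^{1/m}$. Then $\int x_i(\xi)^m=\bar x_i^m$ and $\int x(\xi)^e=\bar x^eH_e$. For $t\ge0$, integrate the inequality

$$\lambda(\mathcal B+t\mathcal P)\sum_ix_i(\xi)^m\le(\mathcal B+t\mathcal P)x(\xi)^m .$$

The result is

$$\lambda(\mathcal B+t\mathcal P)-\mu\le T_0+\sum_e[a_e]_-\bar x^e(1-H_e)+t\sum_e[a_e]_+\bar x^eH_e. \tag{3.6}$$

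The densities of Lemma 3.3(i) satisfy $1-H_e\le KV_e$ and $H_e\le2[1-mV_e]_+$. With $t=m$, the right side of (3.6) is at most $T_0+KT_-+2mT_+$. By (3.5), this proves (3.3).

For (3.4), symmetry and the arithmetic–geometric mean inequality give $\mathcal Px^m\le\rho\sum_ix_i^m$ for $x\ge0$. Hence $\ell-\mu\le\lambda(\mathcal A)-\mu\le\rho$. Apply Lemma 3.3(ii) with $\theta=2m\big(1+\log\frac\rho{\ell-\mu}\big)\ge2$. Then

$$1-H_e\le\theta V_e,\qquad H_e\le2[1-mV_e]_++\exp(-\theta/(2m)).$$

With $t=1$, (3.5) and (3.6) give

$$\lambda(\mathcal A)-\mu\le\theta(\ell-\mu)+\rho\exp(-\theta/(2m))\le(\theta+1)(\ell-\mu).\qquad\square$$

Applied to $-\mathcal A$, the theorem gives the same guarantee at the right end of $J(\mathcal A)$. Applied to $\mathcal B$, it gives $\mu(\mathcal A)=\ell(\mathcal B)$. So Proposition 3.2 also computes the upper bound in (3.3). Note that (3.4) does not involve $n$.

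We next compare $J(\mathcal A)$ with the S-type sets of [19, Theorem 3.2].

**Corollary 3.5.** *If $\mathcal A$ is symmetric, then for every nonempty proper index set $S$,*

$$J(\mathcal A)\subseteq[\mu(\mathcal A),-\mu(-\mathcal A)]\subseteq\operatorname{conv}M^S(\mathcal A).$$

*Proof.* The first inclusion follows from (3.3). The set $M^S(\mathcal A)$ contains every H-eigenvalue of $\mathcal A$ that has a nonnegative eigenvector. It is a union of sets

$$\{z:\ |z-a_{i\cdots i}|(|z-a_{j\cdots j}|-R_1)\le R_2R_3\},$$

where each $R_l$ is the larger of two corresponding partial row sums of $[\mathcal A]_+$ and $[\mathcal A]_-$. These sets grow with the $R_l$. By Lemma 2.2, $\mu(\mathcal A)\in M^S(\mathcal B)\subseteq M^S(\mathcal A)$. The other end follows from $M^S(-\mathcal A)=-M^S(\mathcal A)$. □

**Example 3.6.** Let $\mathcal A\in\mathbb R^{[3,3]}$ be symmetric, with $a_{iii}=4$, $a_{iij}=-1$ for $i\ne j$, and $a_{123}=3/2$. Then

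$$\mathcal Ax^3=4\sum_ix_i^3-3\sum_{i\ne j}x_i^2x_j+9x_1x_2x_3 .$$

Schur's inequality gives $\lambda(\mathcal A)=1$. On the other hand $\mu(\mathcal A)=-2$, so every $M^S(\mathcal A)$ contains $-2$.

By convexity and symmetry, we may restrict (3.1) to matrices with diagonal entries $1/3$ and off-diagonal entries $t/3$, where $0\le t\le1$. For these,

$$F(X)\ge4-6t^{2/3}+3[2t-1]_+ .$$

The right side is least at $t=1/2$. Equality holds there, because $3X$ has largest eigenvalue $2$, which forces $L_{123}(X)=0$. Thus $\ell(\mathcal A)=4-3\sqrt[3]2\approx0.2202$. This certifies strict copositivity, although $\mathcal B$ is not copositive.

## 4 Checking Strict Copositivity and Strict Semi-Positivity

In this section we assume, as in [19], only that $[\mathcal A]_-$ is symmetric. Semi-positivity is then not determined by the form $\mathcal Ax^m$. The following lemma bounds its margin by a different form.

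**Lemma 4.1.** *If $[\mathcal A]_-$ is symmetric, then $s(\mathcal A)\le\lambda(\mathcal B+m\mathcal P)$.*

*Proof.* Let $x$ attain $\lambda(\mathcal B+m\mathcal P)$, and let $\tau>\lambda(\mathcal B+m\mathcal P)$. Minimize

$$\Phi(u)=\mathcal Bu^m+m\,u^\top\mathcal Px^{m-1}-\tau\sum_iu_i^m$$

over the box $0\le u\le x$. Since $\Phi(x)<0=\Phi(0)$, a minimizer $u$ is nonzero. If $u_i>0$, then $u_i$ can be decreased, so $\partial_i\Phi(u)\le0$. As $\mathcal B$ is symmetric, this reads

$$(\mathcal Bu^{m-1})_i+(\mathcal Px^{m-1})_i\le\tau u_i^{m-1}.$$

Since $\mathcal Pu^{m-1}\le\mathcal Px^{m-1}$, we get $(\mathcal Au^{m-1})_i\le\tau u_i^{m-1}$ on the support of $u$. Hence $s(\mathcal A)\le\tau$. □

**Theorem 4.2.** *Let $[\mathcal A]_-$ be symmetric, and write $\mu=\mu(\mathcal A)$ and $\ell=\ell(\mathcal A)$. Then*

$$\ell\le\lambda(\mathcal A)\le s(\mathcal A)\le\mu+K(\ell-\mu).$$

*In particular:*

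(i) *If $\ell>0$, then $\mathcal A$ is strictly copositive and strictly semi-positive.*

(ii) *If $\mu+K(\ell-\mu)<0$, then $\mathcal A$ is neither copositive nor semi-positive.*

(iii) *If $\mu\ge0$, then $\lambda(\mathcal A)$ and $s(\mathcal A)$ both lie in $[\ell,K\ell]$. In this case strict copositivity and strict semi-positivity are each equivalent to $\ell>0$.*

*Proof.* The inequalities follow from Lemma 2.2, Theorem 3.4 and Lemma 4.1. They give (i), (ii) and the first claim of (iii).

It remains to treat $\ell=\mu=0$. By (3.3), some normalized $x\ge0$ has $\mathcal Bx^m+m\mathcal Px^m=0$. Both terms are nonnegative, so both vanish. Lemma 2.2 gives $\mathcal Bx^{m-1}=0$, and $\mathcal Px^{m-1}$ vanishes on the support of $x$. Thus $x$ violates both strict properties. □

## 5 Sharpness of the Logarithmic Factor

Both lower bounds use the following tensors. Put $\alpha=\lfloor m/2\rfloor$ and $\beta=\lceil m/2\rceil$. Take a graph with edge weights $w_{uv}\ge0$, a set $R$ of ordered pairs of vertices, and $t>0$. Let $\mathcal A$ be the symmetric tensor with

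$$\mathcal Ax^m=\sum_{\{u,v\}}w_{uv}(x_u^\alpha-x_v^\alpha)(x_u^\beta-x_v^\beta)+t\sum_{(u,v)\in R}x_u^\alpha x_v^\beta. \tag{5.1}$$

The first sum comes from a tensor with nonpositive off-diagonal entries and zero row sums. Hence $a_{i\cdots i}\ge r_i(\mathcal A)_-$ for all $i$, and $\mu(\mathcal A)\ge0$. For $x\ge0$ and $z=x^{[m/2]}$,

$$\tfrac89(z_u-z_v)^2\le(x_u^\alpha-x_v^\alpha)(x_u^\beta-x_v^\beta)\le(z_u-z_v)^2. \tag{5.2}$$

The upper bound is the arithmetic–geometric mean inequality. The lower bound follows from the Cauchy–Schwarz inequality $(\int y^{m/2-1})^2\le\int y^{\alpha-1}\int y^{\beta-1}$, with integrals between $x_u$ and $x_v$, together with $4\alpha\beta/m^2\ge8/9$.

**Theorem 5.1.** *Let $m\ge2$ and $n=2^d$, where $d$ is a positive multiple of $4$. There is a symmetric $\mathcal A\in\mathbb R^{[m,n]}$ with*

$$\mu(\mathcal A)=0,\qquad\ell(\mathcal A)\le12/m,\qquad\lambda(\mathcal A)\ge d/10 .$$

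*Thus $K$ in (3.3) cannot be replaced by a number below $(m\log_2n)/120$.*

*Proof.* In (5.1), take the cube $\{\pm1\}^d$ with unit edge weights, and let $R$ consist of the orthogonal pairs. These pairs are not edges, so $\mu(\mathcal A)=0$. Put

$$X_{uv}=2^{-d}c_{uv},\qquad c_{uv}=1-\frac1\alpha+\frac{\langle u,v\rangle^2}{\alpha d^2}.$$

Then $X\in\mathbb D$.

If $e$ belongs to an orthogonal pair, the nonzero eigenvalues of $2^dX_e$ are those of

$$\begin{pmatrix}\alpha&c\sqrt{\alpha\beta}\\ c\sqrt{\alpha\beta}&\beta\end{pmatrix},\qquad c=1-\frac1\alpha .$$

They are at most $m-1$, because $c^2\alpha\beta\le(\alpha-1)(\beta-1)$. Hence $L_e(X)=0$. If $e$ belongs to an edge $\{u,v\}$, then $2^dU_e(X)\ge c_{uv}\ge1-4/(\alpha d)$. Summing over the $d2^{d-1}$ edges gives $F(X)\le4/\alpha\le12/m$.

Let $t\to\infty$, and let $x$ be a limit point of minimizers in (1.2). Since $\lambda(\mathcal A)\le d$, the support of $x$ contains no orthogonal pair. The distance from a fixed vertex changes by one along each edge. So every connected component of the support has Hamming diameter less than $d/2$. By Kleitman's diameter theorem [8] and Hoeffding's inequality, its size is at most

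$$\sum_{j\le d/4}\binom dj\le2^d\exp(-d/8).$$

The logarithmic Sobolev inequality on the cube [5] implies

$$\sum_{\text{edges }\{u,v\}}(z_u-z_v)^2\ge\log\frac{2^d}{|\operatorname{supp}z|}\,\sum_uz_u^2 .$$

Apply this to the restriction of $z=x^{[m/2]}$ to each component, and add. By (5.2), $\lim_{t\to\infty}\lambda(\mathcal A)\ge\frac89\cdot\frac d8$. Any sufficiently large $t$ will do. □

We now turn to arbitrary polynomial-time bounds. The Exponential Time Hypothesis (ETH) implies that 3SAT formulas of size $\nu$ cannot be decided in time $2^{o(\nu)}$ [7].

In a *free game*, two players who cannot communicate receive independent uniform questions. They win if a given predicate accepts their questions and answers. The value of the game is their best winning probability. We use a weak form of a known result.

**Lemma 5.2** ([1, Section 6.3]; see also [11, Lemma 3]). *There is a constant $C$ with the following property. Given a 3SAT formula of size $\nu$ and $\delta\in(0,1/2)$, one can construct in time $2^{O(w)}$ a free game with at most $2^w$ questions and answers per player, where $w=O(\nu^{2/3}\delta^{-C})$. The value is $1$ if the formula is satisfiable, and at most $\delta$ otherwise.*

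**Theorem 5.3.** *Assume ETH. There is an absolute constant $c>0$ such that the following holds for every fixed $m\ge2$. No polynomial-time algorithm, given a rational symmetric $\mathcal A\in\mathbb R^{[m,n]}$ with $a_{i\cdots i}\ge r_i(\mathcal A)_-$ for all $i$, always returns a number $y$ with*

$$y\le\lambda(\mathcal A)\le(\log n)^c\,y+1 .$$

These tensors have $\mu(\mathcal A)\ge0$. So, under ETH, no bound $\ell'$ computable as in Proposition 3.2 satisfies $\ell'\le\lambda\le\mu+(\log n)^c(\ell'-\mu)$ for all symmetric tensors.

From [14] we borrow the weighted positions, the distance defined by compatible labelings, and the plan of bounding odd Lipschitz functions through restrictions and short lists. We add a short encoding of the labels, which keeps the size subexponential. We also add a product construction, which is needed because an eigenvector may be supported on a very small set.

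**The blocks.** Let $q$ be a large integer and $h=q^8$. Take the game of Lemma 5.2 with $\delta=1/(2h^4)$. A *query* $Q$ is a pair of questions, one for each player. A *label* is a pair of answers. For $j<l$, we say that $(Q_j,a_j)$ and $(Q_l,a_l)$ *agree* if the predicate accepts the first player's data from $j$ together with the second player's data from $l$. A labeling of $Q_1,\dots,Q_h$ is *compatible* if all pairs agree.

Let $r$ be the least perfect square with $r\ge24h^2w$. Assign to each label $a$ a vector $u_a\in\{\pm r^{-1/2}\}^r$, so that

$$|\langle u_a,u_{a'}\rangle|\le\frac1{2h}\qquad(a\ne a'). \tag{5.3}$$

A greedy search succeeds, since each chosen vector excludes at most a fraction $2\exp(-r/(8h^2))$ of the candidates.

Let $\Gamma\subset\mathbb R^r$ be the grid whose coordinates are the midpoints of $4r$ equal subintervals of $[-1,1]$. For $g\in\Gamma$, let $g(a)$ be $\langle g,u_a\rangle$ clipped to $[-1,1]$. A *position* is a pair $(Q,g)$. A *block* is a sequence of $h$ positions. The set $\Omega$ of blocks carries the uniform measure.

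Let $d$ be the shortest-path pseudometric on $\Omega$ generated by two kinds of steps:

- Changing one position arbitrarily has length $2$.
- Replacing $(g_j)_j$ by $(g'_j)_j$, with all queries fixed, has length $\max|\sum_j(g_j(a_j)-g'_j(a_j))|$. The maximum runs over compatible labelings, and is $0$ if there are none.

The diameter is at most $2h$. The map $\sigma$ that negates every $g_j$ is an isometry. A function $G$ is *odd* if $G\circ\sigma=-G$. Below, $\|\cdot\|$ is the $L^2$ norm for the uniform probability measure.

**Lemma 5.4.** *If the game has value at most $\delta$, then every odd $1$-Lipschitz function $G$ on $(\Omega,d)$ satisfies $\|G\|^2\le25h/q$.*

*Proof.* Choose $I\subseteq\{1,\dots,h\}$ and fix the positions outside $I$ arbitrarily. For $j\in I$, average $G$ over the positions in $I\setminus\{j\}$, and let $\psi_j(Q_j,g_j)$ be the odd part in $g_j$ of this average. Then $|\psi_j|\le1$, and $\psi_j$ has mean zero for each $Q_j$. In Steps 1 and 2 we prove

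$$W:=\sum_{j\in I}\|\psi_j\|^2\le8h/q^2. \tag{5.4}$$

*Step 1: a change of measure.* Let $\varepsilon=q^{-6}$, and consider the density $\pi=\prod_{j\in I}(1+\varepsilon\psi_j)$. The remainder $\pi-1-\varepsilon\sum_j\psi_j$ has mean zero. By orthogonality, its squared norm is at most

$$(1+\varepsilon^2)^h-1-h\varepsilon^2\le(h\varepsilon^2)^2 .$$

Changing one position changes $G$ by at most $2$. So the restricted $G$ has variance at most $h$, by the Efron–Stein inequality. Since $\mathbb E[G\psi_j]=\|\psi_j\|^2$, we get

$$\mathbb E[G\pi]-\mathbb EG\ge\varepsilon W-h^{3/2}\varepsilon^2=\varepsilon W-1. \tag{5.5}$$

*Step 2: a coupling.* A function on $\Gamma$ that is $1$-Lipschitz for Euclidean distance has standard deviation less than $1$. Indeed, it extends to $[-1,1]^r$, where the Poincaré inequality gives the bound $2/\pi$, and rounding to $\Gamma$ moves a point by at most $1/4$. By Kantorovich–Rubinstein duality, for each $j$ and $Q$ there is a coupling of a uniform $g$ with a $g'$ of density $1+\psi_j(Q,\cdot)$ such that $\mathbb E|g-g'|\le1$.

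Independently for each $j\in I$, draw $Q_j$ and declare $j$ *active* with probability $\varepsilon$. If $j$ is active, draw $(g_j,g'_j)$ from this coupling. Otherwise let $g_j=g'_j$ be uniform. The resulting blocks $\omega$ and $\omega'$ have densities $1$ and $\pi$.

Call $j$ *long* if $|g_j-g'_j|>q^2$. This has probability at most $\varepsilon q^{-2}$. Set $\Lambda_j=\emptyset$ for long $j$, and otherwise set

$$\Lambda_j=\{a:\ |\langle g_j-g'_j,u_a\rangle|>q^{-2}\}.$$

By (5.3), the Gram matrix of $\{u_a:a\in\Lambda_j\}$ has norm at most $1+|\Lambda_j|/(2h)$. Hence $q^{-4}|\Lambda_j|\le q^4(1+|\Lambda_j|/(2h))$, which gives $|\Lambda_j|\le2h$.

Call $j<l$ *linked* if some labels from $\Lambda_j$ and $\Lambda_l$ agree. Two players can privately sample the remaining data of positions $j$ and $l$, given their own questions, and answer with random elements of their lists. Therefore a pair is linked with probability at most $(2h)^2\delta$.

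For a compatible labeling, the indices with $a_j\in\Lambda_j$ are pairwise linked. So there are at most $1+\#\text{linked}$ of them. Consequently,

$$d(\omega,\omega')\le q^{-2}\,\#\text{active}+2\,\#\text{long}+2(1+\#\text{linked}).$$

The expectation is at most $3\varepsilon hq^{-2}+2+4h^4\delta=7$. As $G$ is $1$-Lipschitz, (5.5) gives $\varepsilon W\le8$, which is (5.4).

*Step 3: averaging over restrictions.* Let $G=\sum_SG_S$ be the Efron–Stein decomposition over the $h$ positions [12, Chapter 8]. Let $\Pi_j$ be the projection onto functions odd in $g_j$. These projections commute with each other and with the decomposition. Each $G_S$ is odd, so it has no component that is even in every $g_j$. Hence

$$\|G_S\|^2\le\sum_{j\in S}\|\Pi_jG_S\|^2 .$$

The mean of $\|\psi_j\|^2$ over the fixed positions is $\sum_{S\cap I=\{j\}}\|\Pi_jG_S\|^2$. Put each index in $I$ independently with probability $1/q$, and average (5.4). This gives

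$$\sum_S\frac1q\Big(1-\frac1q\Big)^{|S|-1}\|G_S\|^2\le\frac{8h}{q^2}.$$

Since $(1-1/q)^{q-1}\ge\exp(-1)$, the sets with $|S|\le q$ contribute at most $22h/q$ to $\|G\|^2$. The others contribute at most $h/q$, because $\sum_S|S|\,\|G_S\|^2=\sum_j\mathbb E\operatorname{Var}_jG\le h$. □

*Proof of Theorem 5.3.* The index set is $\Omega^b$ with $b=h^3$. Give it the pseudometric $D(\omega,\omega')=\sum_{i=1}^bd(\omega_i,\omega'_i)$, and let $\sigma$ act on all blocks. In (5.1), join two points by an edge of weight $1/|\Omega|$ if they differ in exactly one block. Take

$$t=q,\qquad R=\{(\omega,\omega'):\ D(\omega,\sigma\omega')\le h^2/5\}.$$

Let $\mathbb E_i$ denote averaging over block $i$. For $z\ne0$,

$$\mathcal E(z):=\frac{\sum_{\{u,v\}}w_{uv}(z_u-z_v)^2}{\sum_uz_u^2}=\frac{\sum_i\|z-\mathbb E_iz\|^2}{\|z\|^2}.$$

Case I: the formula is satisfiable. A winning strategy assigns a label $a(Q)$ to each query, and these labels are always compatible. Let $T(\omega)$ be the sum of $g(a(Q))$ over all $h^4$ positions of $\omega$. Then $T$ is odd and $1$-Lipschitz for $D$.

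For $Y=\langle g,u_a\rangle$, we have $\mathbb EY^2\ge5/16$ and $\mathbb EY^4\le1/3$. Since $\min\{Y^2,1\}\ge Y^2-Y^4/4$, each term of $T$ has variance at least $1/5$. The terms are independent and symmetric, so $\|[T]_+\|\ge h^2/\sqrt{10}$.

Put $z=[T-h^2/10]_+$. Then $\|z\|\ge h^2/5$, and

$$\sum_i\|z-\mathbb E_iz\|^2\le\sum_i\|T-\mathbb E_iT\|^2\le h^4 .$$

So $\mathcal E(z)\le25$. If $(\omega,\omega')\in R$, then $T(\omega)+T(\omega')\le h^2/5$, and hence $z(\omega)z(\omega')=0$. By (5.2), $\lambda(\mathcal A)\le25$.

Case II: the formula is unsatisfiable. We show that $\lambda(\mathcal A)\ge10^{-6}q$. Let $x\ge0$ with $\sum_\omega x_\omega^m=1$, and put $z=\sqrt n\,x^{[m/2]}$, so that $\|z\|=1$. By (5.2), we may assume $\mathcal E(z)\le10^{-5}q$.

Let $G$ be $1$-Lipschitz for $D$. Let $\sigma_i$ reflect only block $i$, and put

$$G_i=G\circ\sigma_1\cdots\sigma_i,\qquad G_0=G,\qquad\Delta_i=G_{i-1}-G_i .$$

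As a function of block $i$, $\Delta_i/2$ is odd and $1$-Lipschitz. Thus $\mathbb E_i\Delta_i=0$, and $\mathbb E_i\Delta_i^2\le100h/q$ by Lemma 5.4. The diameter bound gives $|\Delta_i|\le2h$. With $\zeta_i=z-\mathbb E_iz$, it follows that

$$\mathbb E[z^2\Delta_i]=2\,\mathbb E[(\mathbb E_iz)\zeta_i\Delta_i]+\mathbb E[\zeta_i^2\Delta_i]\le20\sqrt{h/q}\,\|\zeta_i\|+2h\|\zeta_i\|^2 .$$

Summing over $i$ and using the Cauchy–Schwarz inequality, we obtain

$$\mathbb E[z^2(G-G\circ\sigma)]\le20h^2\sqrt{\mathcal E(z)/q}+2h\,\mathcal E(z)\le h^2/10 .$$

By Kantorovich–Rubinstein duality, there is a probability distribution $\gamma$ on pairs, with both marginals $x^{[m]}$, under which $D(\omega,\sigma\omega')$ has mean at most $h^2/10$. Markov's inequality gives $\gamma(R)\ge1/2$. Moreover,

$$\gamma(\omega,\omega')\le\min\{x_\omega^m,x_{\omega'}^m\}\le x_\omega^\alpha x_{\omega'}^\beta .$$

So the second term of (5.1) is at least $q/2$, which completes Case II.

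Finally, $\log_2n\le h^4(2w+r\log_24r)\le\nu^{0.7}q^{O(1)}$. Take $q=\lceil\nu^c\rceil$, with $c>0$ so small that $\log n\le\nu^{0.9}$ for large $\nu$. The tensor is rational. It can be built in time $2^{O(\nu^{0.9})}$ by enumerating labelings and computing shortest paths. Since $(\log n)^c=o(q)$, an algorithm as in the theorem would separate the two cases, contradicting ETH. □

## 6 Conclusion

For symmetric tensors of fixed order, the contribution of the positive off-diagonal entries to the least Pareto H-eigenvalue can be approximated in polynomial time within a factor $O(\log n)$. Under ETH, some power of $\log n$ is unavoidable. The same convex program controls semi-positivity when the negative part is symmetric.

Our guarantees concern the two ends of the inclusion interval and say nothing about gaps inside the spectrum. The constants have not been optimized. The exponent $c$ in Theorem 5.3 is small, and we leave open whether it can be raised to $1$.
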